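# Learning Arbitrarily Many Interacting Simplex ISL Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Jardine (2026) learn two simplex Input Strictly Local (ISL₂) functions, and their order, from examples of their composition. They leave open the cases of more functions and longer contexts. We treat both. Our main algorithm recovers any number of simplex ISL₂ functions and their ordering in polynomial time and data, although the composed transducer may be superpolynomially large. It assumes that each process can be observed alone and that no process masks an interaction between others. The second assumption always holds for two processes. For any fixed number of processes, we also learn a smallest equivalent grammar with contexts of any length and without either assumption. Lower bounds delimit these results. In particular, arbitrarily many observable simplex ISL₃ functions cannot be learned from polynomial data.

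## 1 Introduction

A phonological grammar contains many ordered processes, and a learner sees only their combined effect. That effect can be learned as a single transducer by OSTIA (Oncina et al., 1993), or by specialized methods when it is Input Strictly Local (Chandlee, 2014). The transducer does not say what the processes are. Johnson (1984) and Belth (2023) give procedures for inducing phonological rules, and Naik et al. (2025) study the induction of rule cascades experimentally.

The identification theorems we know of for decomposition concern two components. Hua and Jardine (2021) separate a homomorphism from a simplex ISL₂ function. Wang and Jardine (2026), the closest earlier work, separate two simplex ISL₂ functions by inspecting the transducer that OSTIA returns.

Two difficulties arise with more processes. The composed transducer can be too large to build (Example 1). Also, the order of two processes may be visible only through several others, as in (1).

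(1) A cascade of five rules

- $\rho_1$: x → y / a \_
- $\rho_2$: f → a / d \_
- $\rho_3$: d → c / g \_
- $\rho_4$: a → b / c \_
- $\rho_5$: x → z / b \_

The obvious test of whether $\rho_4$ feeds $\rho_5$ is *cax*, but $\rho_1$ destroys it. Exchanging $\rho_4$ and $\rho_5$ affects no input of three or fewer letters. Their order does show in the derivation *gdfx → gdax → gcax → gcbx → gcbz*.

We prove that short evidence of this kind always exists, and that a learner can interpret it one piece at a time. For a cascade $G$ of $n$ rules and total size $\|G\|$, the results are these.

- **Any number of processes (Theorem 1).** Recoverable, unmasked cascades of simplex ISL₂ functions are strongly identifiable from $O(n^2)$ examples of total size $O(n^4\|G\|)$. The learner is not told $n$, and the bounds do not depend on the alphabet. The case $n=2$ is Wang and Jardine's problem, with linear data as in their theorem.
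- **Any context length (Theorem 2).** For each fixed $n$, all cascades are identifiable in polynomial time and data.
- **Limits (Theorems 3 and 4).** The data exponent in Theorem 2 must grow linearly with $n$. Theorem 1 fails without recoverability, and recoverable ISL₃ cascades need superpolynomial data. With masking, decomposing the transducer is NP-hard.

Sections 2 and 3 fix notation and define the classes. Section 4 analyzes long compositions. Sections 5–7 give the learning criterion, the algorithm and the main theorem. Section 8 treats longer contexts and lower bounds, and Section 9 concludes.

## 2 Preliminaries

We use a finite alphabet $\Sigma$, a left boundary symbol $\rtimes\notin\Sigma$, and $\lambda$ for the empty string. A *string* is an element of $\Sigma^*\cup\rtimes\Sigma^*$. A *word* is a string beginning with $\rtimes$. The last letter of $u$ is $\mathrm{last}(u)$, and a *factor* is a contiguous substring. A *junction* is a pair of adjacent positions. It *spells* the two letters found there.

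A subsequential finite-state transducer (SFST) is a deterministic automaton with output strings on its transitions and final states. The *canonical* SFST for a function is the smallest one that emits its output as early as possible.

Given a strict partial order $P$ on a set $R$, a *listing* of $E\subseteq R$ is a linear ordering of $E$ that respects $P$. Any two listings of $E$ are connected by exchanges of adjacent incomparable elements.

## 3 Function Classes

**Definition 1 (Rule).** A rule $r$ has the form $\tau_r\to w_r\,/\,e_r\,\_$. Its *target* is $\tau_r\in\Sigma$, its *replacement* is $w_r\in\Sigma^*\setminus\{\tau_r\}$, and its *environment* $e_r$ is a nonempty string. Its *pattern* is $e_r\tau_r$. An *$r$-letter* of $z$ is an occurrence of $\tau_r$ directly preceded by $e_r$. The string $r(z)$ is obtained by replacing all $r$-letters by $w_r$ simultaneously.

We say that $r$ *matches* $z$ if $z$ has an $r$-letter, or equivalently if $r(z)\ne z$. A rule with $|e_r|<k$ is a *simplex ISL$_k$ function*. For $k=2$ these are the functions studied by Wang and Jardine, with $\rtimes$ for their environment $\lambda$. They include substitutions, deletions and insertions.

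**Definition 2 (Cascade).** A cascade is a sequence of rules $G=(\rho_1,\dots,\rho_n)$. Its size is $\|G\|=\sum_r(|e_r|+1+|w_r|)$. The *derivation* of $y$ is given by $y^{(0)}=y$ and $y^{(i)}=\rho_i(y^{(i-1)})$, and $h_G(y)=y^{(n)}$. Rule $\rho_i$ *applies* if it matches $y^{(i-1)}$.

**Definition 3 (Recoverable).** A cascade is recoverable if each of its rules is the only one to apply in the derivation of some word.

This formalizes Wang and Jardine's requirement that the application of each function be observable. Read literally, their Definition 3 is satisfied by the empty input, and that reading is too weak for recovery. For example, a → bbbx / c \_ and a → bbdx / c \_ give the same function when followed by b → d / b \_. Theorem 2 covers such pairs as well.

**Until Section 8, every environment is a single letter.** The *exit* of $r$ is $\mathrm{exit}(r)=\mathrm{last}(e_rw_r)$. The rule is *disruptive* if $\mathrm{exit}(r)\neq\tau_r$. For nonempty $u$ we use two facts throughout.

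- We have $r(uv)=r(u)v'$, where $v'$ depends only on $v$ and $\mathrm{last}(u)$.
- The string $r(u)$ ends in $\mathrm{exit}(r)$ if $u$ ends in an $r$-letter, and in $\mathrm{last}(u)$ otherwise.

A word is *inert* if it contains no pattern.

**Lemma 1.** $G$ is recoverable iff the following hold.

- (R1) The patterns of its rules are distinct.
- (R2) No $e_rw_r$ contains the pattern of a rule later than $r$.
- (R3) Each $e_r$ is the last letter of an inert word $I_r$.

In that case one can take $|I_r|\le n+2$.

*Proof.* Suppose only $r$ applies to $y$. Write $y=I\tau_rv$, displaying the leftmost $r$-letter. Then $I$ is a prefix of every string in the derivation, so it is inert. No later rule matches the prefix $Iw_r$ of $r(y)$. No earlier rule has the pattern of $r$, since it would apply to $y$. Conversely, under (R1)–(R3) only $r$ applies to $I_r\tau_r$.

A shortest $I_r$ has distinct letters. For each letter $d$ from its third position on, $\rtimes d$ is a pattern, since otherwise $I_r$ could be shortened. This gives the bound. □

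Our second condition concerns the changes that one rule can set off to its right. An *$r$-chain* on $v=v_1\cdots v_m$ is a sequence $q_1,\dots,q_j$ of distinct rules other than $r$, with $0\le j\le m$, such that $q_i$ has pattern $\mathrm{exit}(q_{i-1})v_i$. Here $q_0=r$. The *result* of the chain is $w_{q_1}\cdots w_{q_j}v_{j+1}\cdots v_m$.

**Definition 4 (Unmasked).** A cascade is unmasked if the following hold for each rule $r$.

- (M1) If $r$ is disruptive and $s\ne r$ has environment $\tau_r$, then no $r$-chain on $\tau_s$ has the same result as an $r$-chain on $w_s$.
- (M2) If $v$ is a suffix of a replacement, then no nonempty $r$-chain on $v$ has result $v$.

A typical violation consists of a → b / c \_, x → y / a \_ and x → y / b \_. The mapping *cax* ↦ *cby* then does not show which rule changed *x*.

**Remark 1.** Every cascade of two rules is unmasked. In (M1), a nonempty chain begins with a rule whose environment is $\mathrm{exit}(r)\ne e_s$, so that rule is neither $r$ nor $s$. In (M2), a chain of one rule always changes $v$, so a violation needs two rules besides $r$.

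Definition 4 depends only on the set of rules. Under (R1) it can be checked in polynomial time, because a string has at most one $r$-chain of each length. It permits feeding, bleeding, counterfeeding and counterbleeding. The cascade in (1) is recoverable and unmasked, and so is the following one.

**Example 1.** Take letters $[j,i,\beta]$, with $0\le i\le j\le m$ and $\beta\in\{0,1\}$, and call $i$ the level. Add letters $z_0,\dots,z_m,z'$. For $i=0,\dots,m$ in turn, apply $z_i\to z'\,/\,[m,i,1]\,\_$ and then the rules
$$[j,i,\beta]\to[j,i+1,\gamma]\;/\;[j-1,i,\gamma]\,\_\qquad(j=m,m-1,\dots,i+1;\ \ \beta,\gamma\in\{0,1\}).$$
Conditions (R1)–(R3) and (M2) are immediate. In (M1), the exit of $r$ has a higher level than $e_s$. So the only $r$-chain on $\tau_s$ is empty, and no chain turns $w_s$ back into $\tau_s$.

On input $\rtimes[0,0,\beta_0]\cdots[m,0,\beta_m]z_i$, the last letter changes iff $\beta_{m-i}=1$. Thus these $O(m^2)$ rules require an SFST with at least $2^{m+1}$ states.

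## 4 Composition of many simplex functions

### 4.1 How changes propagate

**Lemma 2.** Every junction of $r(z)$ is of one of three kinds.

1. *Internal:* it spells a factor of $e_rw_r$.
2. *Inherited:* $z=ucdv$, the letter $d$ is not an $r$-letter, and the junction lies at the right end of $r(uc)$ and spells $cd$.
3. *Exposed:* $z=ucdv$, the letter $c$ is an $r$-letter, $r$ is disruptive, and the junction lies at the right end of $r(uc)$.

*Proof.* The right letter of the junction belongs to the image of some letter $d$, where $z=ucdv$. If it is not the first letter of that image, the junction is internal. Otherwise the junction lies at the right end of $r(uc)$. If it is not exposed, then $r(uc)$ ends in $c$. It is then internal if $d$ is an $r$-letter, and inherited if not. □

Rule $r$ *exposes* a rule $q\neq r$ on $z$ if an exposed junction of $r(z)$ spells the pattern of $q$.

Suppose $r$ is disruptive and $d$ follows an $r$-letter. The image of $d$ depends only on $d$. It is also nonempty: if $d$ is an $r$-letter then $e_r=\tau_r$, and $w_r=\lambda$ would give $\mathrm{exit}(r)=\tau_r$. Hence *the rules exposed by $r$ are determined by the set of letters that directly follow $r$-letters.*

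A junction is *live at time $i$* if it spells the pattern of some $\rho_j$ with $j>i$. A string with no such junction is *quiet at time $i$*.

**Lemma 3.** Assume (R1) and (R2).

(a) Every string $y$ satisfies $|y^{(i)}|\le|y|\,\|G\|$.

(b) Suppose $y^{(i)}=ucdv$, with $cd$ live at time $i$. Then $y$ has a suffix $x$, beginning with a pattern, such that $x^{(i)}=u'cdv$ and $u'c$ is quiet at time $i$.

*Proof.* Let $i\geq1$ and $r=\rho_i$. By (R2), a live junction of $y^{(i)}$ is not internal. If it is inherited, let its *parent* be the junction $cd$ of $y^{(i-1)}$ from Lemma 2. If it is exposed, let its parent be the junction ending in the $r$-letter $c$. Parents are live at time $i-1$, and distinct junctions have distinct parents. So there are never more than $|y|$ live junctions, and each rule rewrites at most $|y|$ letters. This proves (a).

For (b), induct on $i$. If $i=0$, take $x=cdv$. Otherwise apply the induction hypothesis to the parent, obtaining $x$.

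In the inherited case, $x^{(i-1)}=u'cdv_0$, where $u'c$ is quiet and $cdv_0$ is a suffix of $y^{(i-1)}$. Applying $r$ gives $u'cdv$.

In the exposed case, $x^{(i-1)}=u''e_r\tau_rv_0$, where $u''e_r$ is quiet and $e_r\tau_rv_0$ is a suffix of $y^{(i-1)}$. Applying $r$ gives $u''e_rw_r\,dv$. The prefix $u''e_rw_r$ ends in $c$ and is quiet at time $i$ by (R2). □

**Lemma 4.** Assume (R1) and (R2). Let $y^{(t)}=UV$, where $U$ and $V$ are quiet at time $t$ and $U$ ends in $\mathrm{exit}(\rho_t)$. Then $h_G(y)=UX$, where $X$ is the result of a $\rho_t$-chain on $V$. The chain is nonempty iff $U$ and $V$ meet at a live junction.

*Proof.* Only the junction between $U$ and $V$ can be live. If it is, its rule $q$ is the next to apply. With $V=\tau_qV'$, this gives $(Uw_q)V'$. Both parts are then quiet, and the first ends in $\mathrm{exit}(q)$. Repeat the argument. □

### 4.2 Every exposure has a short witness

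The *$i$-profile* of a nonempty string $z$ is the sequence of last letters of
$$z,\quad \rho_{i+1}(z),\quad\dots,\quad(\rho_n\circ\cdots\circ\rho_{i+1})(z).$$
If $z$ and $z'$ have the same $i$-profile, then any $v$ develops identically in $zv$ and $z'v$ under these rules. In particular, $zv$ and $z'v$ have the same $i$-profile.

**Lemma 5.** Assume (R1). For each nonempty $z$ and $0\le i\le n$, some string $y$ of length at most $1+(n+1)(n-i)$ has as its $0$-profile $i$ copies of $\mathrm{last}(z)$ followed by the $i$-profile of $z$.

*Proof.* First, for nonempty $u$, the $i$-profile of $uv^m$ is the same for all $m\ge n-i+1$. Indeed, the last letter is the same for all $m\ge1$, and $\rho_{i+1}(uv^m)=\rho_{i+1}(uv)(v')^{m-1}$ with $v'$ independent of $m$. The assertion follows by downward induction on $i$.

We prove the lemma by downward induction too. For $i=n$, take $y=\mathrm{last}(z)$. For $i<n$, let $r=\rho_{i+1}$ and write $z=u\tau_r^m$, where $\tau_r^m$ is the maximal final block of $r$-letters. By the first paragraph we may assume $0\le m\le n+1$.

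The string $r(u)$ ends in $\mathrm{last}(u)$. The induction hypothesis for $r(u)$ and $i+1$ therefore gives a string $x$ whose $0$-profile is $i$ copies of $\mathrm{last}(u)$ followed by the $i$-profile of $u$. Put $y=x\tau_r^m$.

Through time $i$, each appended letter is preceded by $e_r$. By (R1), none of $\rho_1,\dots,\rho_i$ rewrites it. Thus $y^{(i)}=x^{(i)}\tau_r^m$, which has the same $i$-profile as $z$. □

**Lemma 6.** Let $G$ be recoverable, and suppose $r=\rho_t$ exposes $q$ in some derivation. Then there is a word $y$ of length $O(n^2)$ with the following properties.

1. Every rule matching $y^{(t-1)}$ is $r$, precedes $r$, or has environment $\tau_r$.
2. We have $y^{(t)}=UV$, where $U$ and $V$ are quiet at time $t$ and meet at the pattern of $q$. The string $U$ ends in $\mathrm{exit}(r)$, and $V$ is a letter or a suffix of a replacement.

*Proof.* The exposure comes from a factor $e_r\tau_rd$ at time $t-1$. If $d$ is an $r$-letter, then $e_r=\tau_r=d$. In this case $y=I_r\tau_r\tau_r$ works, with $U=I_rw_r$ and $V=w_r$.

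Otherwise the pattern of $q$ is $\mathrm{exit}(r)d$. We first build a short string $x$, according to the origin of this occurrence of $d$.

*It is an input letter that has not been rewritten.* By Lemma 5, replace the input prefix before it by a short string $z'$ with the same $0$-profile. Put $x=z'd$ and $V=d$.

*It was introduced by $p=\rho_j$, with $j<t$.* Write $w_p=vV$, where $V$ begins with this $d$. Let $z\tau_p$ be the prefix, at time $j-1$, that ends in the rewritten letter. Apply Lemma 5 to $z$ and $j-1$ to get $z'$, and put $x=z'\tau_p$. By (R1), the last letter of $x$ survives until $p$ replaces it. From then on, $w_p$ develops as in the original derivation. So $d$ survives to time $t-1$, and by (R2) so does the rest of $V$.

In both cases $|x|\le 2+n(n+1)$, and $x^{(t-1)}$ ends in $V$, which is quiet at time $t-1$. As in the original derivation, the part before $V$ ends in $\tau_r$ at time $t-1$ and in $\mathrm{exit}(r)\ne\tau_r$ at time $t$. Hence $x^{(t-1)}=ue_r\tau_rV$ for some $u$.

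By Lemma 3(b), we may pass to a suffix of $x$ for which $ue_r$ is quiet at time $t-1$. This suffix begins with an environment letter. Replace that letter by a short inert word ending in it, and call the result $y$. The added prefix never changes and contains no pattern. Thus $y^{(t-1)}=u'e_r\tau_rV$ with $u'e_r$ quiet at time $t-1$. Both properties follow, with $U=u'e_rw_r$. □

### 4.3 Reordering rules

Two distinct rules are *linked* if they can be named $r$ and $q$ so that one of the following holds:

- the pattern of $q$ is a factor of $e_rw_r$;
- $r$ is disruptive and $e_q=\tau_r$.

**Lemma 7.** Let $r$ and $q$ be unlinked rules with distinct patterns. Suppose $r$ does not expose $q$ on $z$.

(a) Rule $q$ exposes the same rules on $z$ as on $r(z)$.

(b) If $q$ does not expose $r$ on $r(z)$, then $q(r(z))=r(q(z))$, and $r$ exposes the same rules on $z$ as on $q(z)$.

*Proof.* A junction of $r(z)$ that spells the pattern of $q$ is neither internal nor exposed. It is therefore inherited, so every $q$-letter of $r(z)$ is a copy of a $q$-letter of $z$. Conversely, $r$ copies every $q$-letter of $z$. The copy is still preceded by $e_q$, since otherwise $r$ would be disruptive with $\tau_r=e_q$. So $q(r(z))$ is obtained from $z$ by replacing its $r$-letters and $q$-letters at once.

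If $q$ is not disruptive, it exposes nothing. If it is disruptive, then $e_r\ne\tau_q$, so $r$ copies every letter that directly follows a $q$-letter. This proves (a).

Under the hypothesis of (b), part (a) shows that $q$ does not expose $r$ on $z$. The same argument with the two rules exchanged now proves (b). □

Let $P$ be a partial order on the rules. A derivation is *$P$-safe* if each rule in it exposes only rules comparable with it in $P$. The next statement is in the spirit of the partially commutative traces of Mazurkiewicz (1977), although commutation here depends on the input.

**Corollary 1.** Assume (R1), and let linked rules be comparable in $P$. If one listing of a set $E$ of rules is $P$-safe on $y$, then every listing of $E$ is $P$-safe on $y$ and gives the same output.

*Proof.* By Lemma 7, exchanging adjacent incomparable rules in a safe derivation preserves the output and all exposures. □

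## 5 Learning Paradigm

We work with the characteristic-sample criterion of de la Higuera (1997, 2010), in the strong form used by Wang and Jardine. A *sample* of $h$ is a finite set $S$ of examples $(y,h(y))$, where each $y$ is a word. Its size $|S|$ is the total length of the strings in it.

**Definition 5 (Strong identification).** An algorithm strongly identifies a class of cascades in polynomial time and data if:

1. its running time is polynomial in $|S|$;
2. each $G$ in the class has a *characteristic sample* $CS$ of polynomial size, such that the algorithm returns one fixed representation of $h_G$ on every sample of $h_G$ containing $CS$.

The returned representation depends only on $h_G$, as one sees by taking the union of two characteristic samples. No data can order rules that do not interact. Our main algorithm therefore returns a rule set with a partial order, all of whose listings compute $h_G$.

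A recoverable cascade has at most $|\Sigma|(|\Sigma|+1)$ rules, so we let the alphabet vary with the target. Running times count table lookups at unit cost.

## 6 Algorithm

The algorithm first reads off the rules and then orders the linked pairs. After that, it repeatedly looks for an example whose derivation it can follow up to a single undecided comparison.

**Definition 6 (Test).** Let $P$ be a partial order in which linked rules are comparable. Let $r\neq q$, and let $D$ be the set of rules below $r$ in $P$. A word $y$ is a *$P$-test for $(r,q)$* if the following hold.

- (T1) A listing of $D$ is $P$-safe on $y$. Call its output $z$.
- (T2) Every rule matching $z$ is $r$ or is comparable with $r$.
- (T3) We have $r(z)=UV$, where $U$ and $V$ meet at the pattern of $q$, and neither contains the pattern of a rule outside $D\cup\{r\}$. The string $U$ ends in $\mathrm{exit}(r)$, and $V$ is a letter or a suffix of a replacement.

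By Corollary 1, the choice of listing in (T1) does not matter.

**Algorithm 1.** *Input:* a sample $S$.

1. For each $(u\tau,uw)\in S$ with $w\neq\tau$, such that $(u',u')\in S$ for every nonempty prefix $u'$ of $u$, put the rule $\tau\to w\,/\,\mathrm{last}(u)\,\_$ in $R$.
2. For distinct $r,q\in R$, record $q<r$ if the pattern of $q$ is a factor of $e_rw_r$.
3. For each disruptive $r$ and each $s\ne r$ with $e_s=\tau_r$, find an example $(u\tau_r\tau_s,\ uw_rX)$ with $u$ inert and ending in $e_r$. Record $r<s$ if $X$ is the result of an $r$-chain on $\tau_s$. Otherwise record $s<r$.
4. Stop if a required example is missing or the records form a cycle. Otherwise let $P$ be their transitive closure.
5. While some $(y,v)\in S$ has as its input a $P$-test for an incomparable pair $(r,q)$:
   - with $z$ as in (T1), add $q<r$ if $v=r(z)$, and add $r<q$ otherwise;
   - close $P$ under transitivity.
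6. Return $(R,P)$.

**Example 2.** Consider (1), omitting $\rtimes$. Step 3 finds $\rho_1<\rho_4$ from *cax* ↦ *cby*, and $\rho_2<\rho_3$ from *gdf* ↦ *gcb*. Step 5 finds $\rho_1<\rho_2$ from *dfx* ↦ *dax*, and $\rho_3<\rho_4$ from *gda* ↦ *gcb*. The learner can now follow *gdfx* as far as *gcax*. So *gdfx* has become a test for $(\rho_4,\rho_5)$, and its output *gcbz* gives $\rho_4<\rho_5$.

## 7 Correctness and Complexity

Fix a recoverable, unmasked cascade $G$ with rule set $R$. Call a partial order $P$ on $R$ *admissible* if $G$ is one of its listings and all linked rules are comparable. By Lemma 1, every listing of $R$ under an admissible order is recoverable.

**Lemma 8.** Let $P$ be admissible, and let $y$ be a $P$-test for $(r,q)$, where $r=\rho_t$. Then:

1. $y^{(t-1)}=z$;
2. $q$ precedes $r$ in $G$ iff $h_G(y)=r(z)$;
3. $y$ is a $P'$-test for $(r,q)$ for every admissible $P'\supseteq P$.

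*Proof.* Take any $E$ with $D\subseteq E\subseteq\{\rho_1,\dots,\rho_{t-1}\}$. Since $D$ is downward closed, $E$ has a listing that begins with $D$. The rules of $E\setminus D$ are incomparable with $r$, so by (T2) they do not match $z$. This listing is therefore $P$-safe on $y$ with output $z$. By Corollary 1, so is every listing of $E$.

Taking $E=\{\rho_1,\dots,\rho_{t-1}\}$ gives (1). Taking $E$ to be the set of rules below $r$ in $P'$ gives (3).

For (2), the strings $U$ and $V$ are quiet at time $t$, so Lemma 4 applies. If $q$ precedes $r$, the output is $UV$. Otherwise a nonempty $r$-chain acts on $V$. It changes $V$, either by (M2) or because $V$ is a single letter. □

The next lemma shows that progress is always possible.

**Lemma 9.** Let $P$ be admissible, and suppose some listing of $R$ is not $P$-safe on some word. Then some incomparable pair has a $P$-test of length $O(n^2)$.

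*Proof.* Among all listings and all words, choose an exposure between incomparable rules at the earliest possible position $t$. Say that in the listing $\pi$, the $t$-th rule $r$ exposes $q$.

We claim that every rule before $r$ in $\pi$ is below $r$ in $P$. Otherwise let $p$ be the last one that is not. Each rule after $p$, up to position $t$, is $r$ or is below $r$. It is therefore incomparable with $p$.

Move $p$ to the right, one place at a time, until it stands just before $r$. Each intermediate ordering is a listing. By the minimality of $t$, neither of two exchanged rules exposes the other. So by Lemma 7(b), the string that reaches $r$ is unchanged. For the same reason, $p$ does not expose $r$. By Lemma 7(a), $r$ already exposes $q$ on the string that reaches $p$. Exchanging $p$ and $r$ now contradicts the minimality of $t$, which proves the claim.

Thus the first $t-1$ rules of $\pi$ are exactly $D$. Apply Lemma 6 to the recoverable cascade $\pi$, obtaining a word $y$. Condition (T1) holds by the minimality of $t$. Condition (T2) follows from part 1 of Lemma 6, since $r$ is disruptive and hence linked to every other rule with environment $\tau_r$. Condition (T3) is part 2. □

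We can now define the characteristic sample. Let $P_0$ be the transitive closure of the linked pairs, oriented as in $G$. As long as Lemma 9 applies to $P_j$, choose a test $y_j$ from it. Form $P_{j+1}$ by adding the tested pair, oriented as in $G$, and closing transitively.

After at most $\binom n2$ steps, this reaches an admissible order $P^*$ whose listings are $P^*$-safe on all words. By Corollary 1, they all compute $h_G$. Let $CS$ consist of the examples with these inputs:

- the nonempty prefixes of $I_r\tau_r$, for each $r$;
- the words $I_r\tau_r\tau_s$, for the pairs in Step 3;
- the tests $y_j$.

**Lemma 10.** On every sample $S\supseteq CS$ of $h_G$, Algorithm 1 returns $(R,P^*)$.

*Proof.* If $I$ is inert and ends in $e_r$, then $h_G(I\tau_r)=Iw_r\ne I\tau_r$. So a word containing a pattern has a prefix that $h_G$ changes. Each $u$ used in Step 1 is therefore inert, and the extracted rule belongs to $R$. The first part of $CS$ supplies every rule. Step 2 is correct by (R2).

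In Step 3, the only patterns in $u\tau_r\tau_s$ are at its last two junctions. If $r$ precedes $s$, the string just after $r$ is $uw_r\tau_s$. If $s$ precedes $r$, then $s$ gives $u\tau_rw_s$. By (R2), the next rule to apply is $r$, giving $uw_rw_s$. By Lemma 4, $X$ is the result of an $r$-chain on $\tau_s$ in the first case, and on $w_s$ in the second. Condition (M1) separates these cases. Hence Step 4 produces $P_0$.

By Lemma 8(2), $P$ remains admissible in Step 5. It also remains inside $P^*$. To see this, consider a test for an incomparable pair $(r,q)$. The rules are unlinked, and $q$ matches $r(z)$ but not $z$. By Lemma 2, $r$ exposes $q$ on $z$. By Lemma 8(1), this exposure occurs in a derivation of $G$, so the pair is comparable in $P^*$.

Finally, let $P$ be the order at termination, and suppose $P\supseteq P_j$. By Lemma 8(3), $y_j$ is a $P$-test. Since the loop has stopped, its pair is comparable, so $P\supseteq P_{j+1}$. By induction, $P=P^*$. □

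**Lemma 11.** $CS$ has $O(n^2)$ examples and size $O(n^4\|G\|)$. On every sample $S$ of $h_G$, Algorithm 1 runs in time $O(n^4\|G\|\,|S|)$, and in time polynomial in $|S|$ alone.

*Proof.* There are $O(n^2)$ inputs, each of length $O(n^2)$. Lemma 3(a) bounds their outputs.

Step 5 dominates the running time and has $O(n^2)$ rounds. In each round, for each rule and each input $y$, it runs at most $n$ rules. By Step 2, the listings it uses satisfy (R2) for the extracted rules, even if $S$ is incomplete. So all intermediate strings have length at most $|y|\,\|G\|$, and a round costs $O(n^2\|G\|\,|S|)$. The same estimate holds with $n$ and $\|G\|$ replaced by the number and size of the extracted rules. Both of these are $O(|S|)$. □

**Theorem 1.** Algorithm 1 strongly identifies the recoverable, unmasked cascades of arbitrarily many simplex ISL₂ functions in polynomial time and data. It returns exactly the rules of the target $G$, together with a partial order of which $G$ is a listing and all of whose listings compute $h_G$. For $n$ rules, a characteristic sample has $O(n^2)$ examples and size $O(n^4\|G\|)$.

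*Proof.* Combine Lemmas 10 and 11 with the construction of $P^*$. □

By Remark 1, this includes every recoverable pair. If the two functions do not commute, the returned order must compare them, so it gives their true order.

## 8 Longer Contexts and Lower Bounds

### 8.1 A fixed number of arbitrary rules

Environments may now have any length. We use the following guarantee for OSTIA (Oncina et al., 1993; see de la Higuera, 2010). It runs in polynomial time. Every total subsequential function with canonical SFST $T$ has a sample, of size polynomial in that of $T$, such that OSTIA returns $T$ on every sample of the function containing it. Running OSTIA before decomposing follows Wang and Jardine.

**Theorem 2.** Fix $n$. The cascades of at most $n$ simplex ISL$_k$ functions, with $k$ unbounded and unknown, are strongly identifiable in time $|S|^{O(n)}$ from data of size $(|\Sigma|\,\|G\|^n)^{O(1)}$. The learner returns a cascade of least size among those with at most $n$ rules that compute $h_G$.

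*Proof.* A rule $r$ has an SFST with at most $|e_r|+1$ states. It records the longest suffix of the input that is a prefix of $e_r$. The product of these machines computes $h_G$. It has at most $\|G\|^n$ states and transition outputs of length at most $\|G\|^n$. All its states are final with empty final output, so it emits output as early as possible. Removing unreachable states and merging equivalent ones gives the canonical SFST.

The learner runs OSTIA to get $T$. It then tries all cascades of at most $n$ rules whose patterns and replacements are factors of inputs in $S$. There are $|S|^{O(n)}$ candidates, and each canonical SFST can be built in time $|S|^{O(n)}$. The learner returns the first candidate, by size and then lexicographically, whose canonical SFST is $T$.

Let $G^*$ be the first cascade in this order, among all those with at most $n$ rules that compute $h_G$. Take OSTIA's characteristic sample. For each pattern and replacement of $G^*$, add an example whose input is a shortest word containing it. These at most $2n$ examples have size $O(\|G\|^{n+1})$ each. On any sample containing all these examples, $T$ is correct and $G^*$ is a candidate. So $G^*$ is returned. □

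### 8.2 Lower bounds on data

We use the standard observation behind the lower bounds of de la Higuera (1997). If a learner identifies two different functions, then one of their characteristic samples contains an input on which they differ. Otherwise the union of the two samples would be a sample of both.

**Theorem 3.** The following hold for every learner, whatever its running time.

(a) For all $n,L\ge1$, there are two unmasked cascades of $n$ simplex ISL₂ functions, of size $O(nL)$, whose identification requires data of size $L^n$.

(b) For all $m\ge1$, there are two cascades of simplex ISL₂ functions, of size $O(m^3)$ and with replacements of length at most one, whose identification requires data of size $2^m$.

(c) For all $m\ge1$, there are two recoverable cascades of simplex ISL₃ functions, of size $O(m^2)$, whose identification requires data of size $2^m$.

*Proof.* (a) Take the rules $a_{i-1}\to(ca_i)^L\,/\,c\,\_$ for $i=1,\dots,n$. For the second cascade, use $L+1$ in the first rule. No target or exit is an environment, so both cascades are unmasked. They differ on $\rtimes ca_0$, and only on words containing $ca_0$. On such words, both outputs contain at least $L^n$ copies of $a_n$.

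(b) Use the letters $1,\dots,m+1$ and a further letter $\bot$. For $i=1,\dots,m$, stage $i$ first applies $d\to\bot\,/\,c\,\_$ for all numerals $c,d>i$. It then applies $i\to\lambda\,/\,c\,\_$ for all numerals $c>i$. The second cascade has the additional last rule $(m+1)\to\bot\,/\,(m+1)\,\_$.

We claim that two numerals greater than $i$ that are adjacent after stage $i$ had at least $2^i-1$ letters between them in the input. This is trivial for $i=0$. For $i>0$, they were not adjacent before stage $i$, or the second would have become $\bot$. So they were separated by a nonempty block of $i$'s. Induction at both ends of this block gives at least $2(2^{i-1}-1)+1$ letters.

The cascades therefore agree on all words of length at most $2^m$. They differ on $\rtimes(m+1)W_m(m+1)$, where $W_0=\lambda$ and $W_i=W_{i-1}\,i\,W_{i-1}$ are the Zimin words. On that input, stage $i$ deletes every $i$ and changes nothing else.

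(c) Put $L=2m+1$, and take the rules
$$r:\ a\to p_0p_0\,/\,c\,\_\qquad s:\ x\to0^L\,/\,a\,\_\qquad q:\ x\to0^{L+1}\,/\,p_0\,\_$$
$$A_i:\ 0\to0^Lp_{i+1}p_{i+1}\,/\,p_i0\,\_\qquad B_i:\ 0\to p_{i+1}p_{i+1}\,/\,p_ip_i\,\_$$
Let $G=(r,s,q,B_0,A_1,B_1,\dots,A_m,B_m)$, and obtain $G'$ by exchanging $r$ and $s$. In either cascade, each rule is the only one to apply to $\rtimes$ followed by its own pattern. So both are recoverable.

The two cascades agree on words without the factor $cax$. After $B_0$, such a factor has produced $p_1p_10^{2m+1}$ under $G$ and $p_1p_10^{2m}$ under $G'$. For $\ell\geq2$, the rules $A_i$ and $B_i$ together act as
$$p_ip_i0^\ell\ \mapsto\ p_ip_i\ \,p_{i+1}p_{i+1}0^L\ \,p_{i+1}p_{i+1}0^{\ell-2}.$$
The number of these blocks doubles at each of the $m$ stages. So on any word containing $cax$, both outputs have length at least $2^m$. On $\rtimes cax$, the output of $G$ ends in $0$ and that of $G'$ ends in $p_{m+1}$. □

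Part (a) shows that the data exponent in Theorem 2 is optimal up to a constant factor, and that Theorem 1 needs recoverability. Part (b) shows that long outputs are not the only obstacle to dropping recoverability. Part (c) shows that recoverability does not suffice at $k=3$, even when the disputed order is visible on a three-letter input.

### 8.3 Masking makes decomposition hard

The ordering problem in the next proof is a form of the polygraph acyclicity problem of Papadimitriou (1979), and our encoding of satisfiability follows his approach.

**Theorem 4.** Given a canonical SFST, it is NP-hard to decide whether some recoverable cascade of simplex ISL₂ functions computes its function. It is also NP-hard to find such a cascade when one exists. Both statements hold when every replacement is a single letter.

*Proof.* Take a formula with three literal occurrences per clause. For each variable or literal occurrence $j$, make a gadget of three rules on fresh letters:
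$$r_j:\ a_j\to b_j\,/\,c_j\,\_\qquad s_j:\ x_j\to y_j\,/\,a_j\,\_\qquad q_j:\ x_j\to y_j\,/\,b_j\,\_$$
Call an ordering *good* if $s_j<r_j$ or $r_j<q_j$ holds for every $j$, and the following precedences hold:

- $q_v<s_o$ and $r_o<r_v$, for each positive occurrence $o$ of a variable $v$;
- $r_v<s_o$ and $r_o<s_v$, for each negative occurrence $o$ of $v$;
- $q_{o_1}<r_{o_2}$, $q_{o_2}<r_{o_3}$ and $q_{o_3}<r_{o_1}$, for each clause $(o_1,o_2,o_3)$.

*A good ordering gives a satisfying assignment.* Make $v$ true iff $s_v<r_v$. The three occurrences in a clause cannot all satisfy $r_o<q_o$, so one has $s_o<r_o$. If it is positive, then $q_v<r_v$, which forces $s_v<r_v$. If it is negative, then $r_v<s_v$. In both cases the literal is true.

*A satisfying assignment gives a good ordering.* View the precedences as edges. Add $s_j\to r_j$ when $j$ is true, and $r_j\to q_j$ when $j$ is false. We show that this graph is acyclic.

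A cycle that meets the gadget of a variable $v$ must leave it by an edge into some $s_o$. Then $o$ is true, since otherwise $s_o$ has no outgoing edge. If $o$ is positive, the edge comes from $q_v$, which has no incoming edge. If $o$ is negative, the cycle must continue through $r_o$ to $s_v$, which has no outgoing edge. Both are impossible. A cycle that avoids the variable gadgets must go around a clause with three false literals, which is also impossible.

*Enforcing the precedences.* For each precedence $\ell=(p<p')$, take a fresh letter $d_\ell$ and add the *link rule* $e_p\to e_{p'}\,/\,d_\ell\,\_$. Let $R$ be the set of all gadget and link rules. Every ordering of $R$ is recoverable by Lemma 1.

Define a function $H$ letter by letter, with all contexts read in the input.

- Each $r$-letter, for $r\in R$, becomes $w_r$.
- For $\ell=(p<p')$, each $\tau_{p'}$ preceded by $d_\ell e_p$ becomes $w_{p'}$.
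- All other letters are copied.

The first two cases are disjoint because $p$ and $p'$ lie in different gadgets. The function $H$ looks back only two letters, so its canonical SFST can be built in polynomial time.

Under any ordering of $R$, each position changes at most once. Indeed, the letters $d_\ell$ are never changed or produced, and only one rule can act directly after $d_\ell$. A gadget rule produces either $y_j$, which is not a target, or $b_j$, which is a target only after some $d_\ell$.

So the left neighbor of a position stays constant, changes from $e_p$ to $e_{p'}$ by a link rule, or changes from $a_j$ to $b_j$ by $r_j$. In the first case the position is treated as $H$ prescribes. In the second case this holds whenever the link rule lies after $p$ and before $p'$. In the third it holds whenever $s_j<r_j$ or $r_j<q_j$. The inputs $\rtimes d_\ell e_p\tau_p$, $\rtimes d_\ell e_p\tau_{p'}$ and $\rtimes c_ja_jx_j$ show that these conditions are also necessary for computing $H$. Link rules can be inserted in the required places in any good ordering. Hence some ordering of $R$ computes $H$ iff the formula is satisfiable.

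Finally, every recoverable cascade for $H$ has rule set $R$. Since $H$ fixes each word $\rtimes\sigma$, such a cascade has no rule with environment $\rtimes$. Its rules are then determined by the outputs on the words $\rtimes e\tau$, as in the proof of Lemma 10. Any such cascade therefore yields a satisfying assignment. □

Theorem 4 concerns decomposition from the transducer, which is the route Wang and Jardine take. It does not exclude a learner whose characteristic sample carries extra information about the order.

## 9 Discussion and Conclusion

The two extensions proposed by Wang and Jardine both admit polynomial learners. With contexts of one letter, the number of recoverable, unmasked processes can be unbounded. With a bounded number of processes, the contexts can be unbounded and no further assumption is needed. Theorem 3(c) shows that recoverability does not allow both restrictions to be lifted together.

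Contexts of one letter are special because a recoverable rule uses up one live junction and creates at most one. This keeps derivations small and lets any exposure be isolated in a short word. With contexts of two letters, one site of change can give rise to two.

We have not treated right contexts, or rules that refer to natural classes of segments. Natural classes readily produce the configurations that Definition 4 excludes. It would be useful to know which linguistically motivated kinds of masking escape the hardness in Theorem 4.
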